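# A Short Proof and the Exact Range of a Safety Certificate for Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnitzer, Jackermeier, Abate and Parker (2026) bound the probability that a policy performs well on an unseen task, using confidence bounds from finitely many sampled tasks. Their proof rests on scenario optimisation. We give a short proof that uses only monotonicity of binomial tails. Their theorem cannot be proved for all parameters as printed: at one setting from their ablation study, we exhibit an instance where a 99% certificate is wrong more than 31% of the time. We prove the theorem, with its equation unchanged, for exactly the parameters at which it is true. These include the recommended settings and those of the main experiments. We also prove it for all parameters when only safety levels of at least one half are certified. Finally, we give a simpler certificate that is always sound and implies the original one whenever that is sound.

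## 1 Introduction

In multi-task reinforcement learning (MTRL), one policy is deployed on many tasks drawn from an unknown distribution. Certifying such a policy involves two kinds of error. The evaluation tasks may be unrepresentative, and the rollouts on each task may overstate performance.

Theorem 5.1 of Schnitzer et al. (2026) accounts for both errors in one equation. It takes $n$ per-task lower bounds of confidence $1-\beta$ and returns a safety level $1-\varepsilon$ at confidence $1-\delta$. Its proof encodes the problem as a scenario program and imports a theorem on scenario programs with uncertain constraints. It then adapts that theorem to discarded samples and takes a union bound over a tuning parameter $K$.

This paper replaces those steps with one observation. The certificate depends on the data only through the number $N$ of bounds that reach the performance threshold. There is a smallest value of $N$ at which it can be wrong, and that value is not random. It therefore suffices to bound a single tail of $N$, which we do by splitting it into two binomial tails.

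The printed theorem also needs a correction, since it is false when $\beta$ is too large for the given $n$ and $\delta$ (Section 4.1). We prove the following.

- It holds for all $n,\beta,\delta$ when restricted to certificates with $\varepsilon\le 1/2$. It holds without restriction when $\beta\le\sqrt{2\delta}/n$, which covers the recommended choice $\beta\approx\delta/n$ (Theorem 1).
- It holds without restriction if and only if one explicit inequality in $n,\beta,\delta$ is satisfied (Theorem 2).
- A rescaled Clopper–Pearson bound is sound for all parameters, and is at least as tight as the original wherever the original is sound (Theorem 3).

All proofs are self-contained.

## 2 Related Work

**Certificates from scenario optimisation.** The closest work is Schnitzer et al. (2026), which builds on Schnitzer, Abate and Parker (2025) and, through it, on the sampling-and-discarding theory of Campi and Garatti (2011). The idea of requiring only $K$ valid bounds, and paying separately for the two kinds of error, comes from the 2025 paper. We keep that division but need no optimisation problem. We know of no other proof of the 2026 theorem and no earlier counterexample.

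**Exactly known task performance.** Badings et al. (2022, Theorem 2) certify a fixed threshold when each sampled task can be evaluated exactly. They divide the error probability among the possible numbers of violations. Passing instead to the smallest misleading count is the classical argument for exact binomial bounds (Clopper and Pearson, 1934; Langford, 2005). Related links between scalar scenario programs and conformal prediction are developed by O'Sullivan et al. (2025). We apply the classical argument to an equation with two layers of error.

**Sampling with observation errors.** Younes and Simmons (2006) treat nested statistical tests by adjusting the success probability of the outer test for the errors of the inner one. Rogan and Gladen (1978) use such a correction in prevalence estimation. Inequality (1) and the certificate in Theorem 3 are instances of this known idea. Our contribution there is the comparison with the MTRL certificate.

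## 3 Background

**Multi-task reinforcement learning.** A task is a Markov decision process $\mathcal M$ drawn from a distribution $\mathcal D$. A fixed policy $\pi$ has performance $J_{\mathcal M}(\pi)\in\mathbb R$, such as its expected return or success probability. No further structure is needed.

**Binomial tails.** Write
$$T_\ell(p,j):=\Pr[\mathrm{Bin}(\ell,p)\ge j].$$
We use two elementary facts.

1. *Monotonicity.* $T_\ell(p,j)$ is nondecreasing in $\ell$ and $p$, and nonincreasing in $j$. For $1\le j\le\ell$, it increases continuously and strictly from $0$ to 1 as $p$ does.
2. *Comparison.* Among $\ell$ independent events, each of probability at most $p$, at least $j$ occur with probability at most $T_\ell(p,j)$.

Both follow by representing the events as $\{U_i\le p_i\}$ for independent uniform variables $U_i$.

## 4 Problem Setting

Fix $n\ge1$, parameters $\beta,\delta\in(0,1)$ and a threshold $B\in\mathbb R$. We sample tasks $\mathcal M_1,\dots,\mathcal M_n\sim\mathcal D$ and compute from rollouts a lower bound $\tilde J_i$ on each $J_i:=J_{\mathcal M_i}(\pi)$. As in Schnitzer et al. (2026, Section 4 and Appendix C), the pairs $(\mathcal M_i,\tilde J_i)$ are independent and
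$$\Pr[\tilde J_i>J_i\mid\mathcal M_i]\le\beta .$$
The number of rollouts may differ between tasks. An *instance* is any choice of $\mathcal D$, $\pi$, $B$ and bounds satisfying these assumptions.

**Definition (Safety).** The safety of $\pi$ is $S:=\Pr_{\mathcal M\sim\mathcal D}[J_{\mathcal M}(\pi)\ge B]$.

Call task $i$ *retained* if $\tilde J_i\ge B$, and let $N$ be the number of retained tasks. In the original notation, $N=n-k(B)$. A task with $J_i<B$ is retained only if its bound is invalid, so
$$\Pr[\text{task } i\text{ is retained}]\le q(S),\qquad q(s):=s+(1-s)\beta. \tag{1}$$
The function $q$ is increasing.

Put $\eta:=\delta/(n+1)$. For $0\le K\le N$, the original certificate solves
$$\sum_{i=K}^{N}\binom Ni(1-\beta)^i\beta^{N-i}-(1-\eta)=\sum_{i=0}^{n-K}\binom ni\varepsilon^i(1-\varepsilon)^{n-i}.$$
The first sum is $1-T_N(\beta,N-K+1)$ and the second is $T_n(1-\varepsilon,K)$. The equation therefore reads
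$$T_n(1-\varepsilon,K)+T_N(\beta,N-K+1)=\eta. \tag{2}$$
It has at most one solution in $[0,1]$, and none for $K=0$. Denote the solution by $\varepsilon(N,K)$. When there is none, we follow the original convention and set $\varepsilon(N,K)=1$.

Theorem 5.1 of Schnitzer et al. (2026) asserts the following for all $n,\beta,\delta$.

> **Statement $\mathsf C(n,\beta,\delta)$.** In every instance, with probability at least $1-\delta$, we have $S\ge1-\varepsilon(N,K)$ for all $0\le K\le N$.

Its validity is governed by the integer
$$r:=\min\{j\ge1:\beta^j<\eta\}.$$

### 4.1 Illustrative Example

Consider one-step tasks that pay reward 1 with probability $p$ and reward $0$ otherwise, so that performance equals $p$. Run $m$ rollouts per task and take the Clopper–Pearson lower bound at confidence $1-\beta$. This bound is $\beta^{1/m}$ if every rollout succeeds, and smaller otherwise. With $B=\beta^{1/m}$, a task is thus retained with probability $p^m$.

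Choose $S\in[0,1]$ and $b\in[0,\beta)$. Let $\mathcal D$ give $p=1$ with probability $S$, and $p=b^{1/m}<B$ otherwise. This instance has safety $S$, and
$$N\sim\mathrm{Bin}\bigl(n,\;S+(1-S)b\bigr). \tag{3}$$
Letting $b\uparrow\beta$ shows that (1) is sharp.

Now take $S=0$ and fix $K=1$. Equation (2) becomes $1-\varepsilon^n+\beta^N=\eta$. It certifies a positive safety level, wrongly, exactly when $N\ge r$. This event has probability $T_n(b,r)$. Hence
$$\mathsf C(n,\beta,\delta)\text{ is false whenever }T_n(\beta,r)>\delta. \tag{4}$$

For example, $n=200$ and $\beta=\delta=0.01$ give $\eta=1/20100$ and $r=3$. With $b=0.0099$, the certificate is wrong with probability
$$1-(1-b)^{200}-200\,b(1-b)^{199}-19900\,b^2(1-b)^{198}\approx0.318 .$$

The step that fails in the original proof treats each *retained* bound as valid with probability at least $1-\beta$. Retention is decided by the same rollouts and favours overestimates. In this example, every retained bound is invalid.

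## 5 Proving Performance Certificates

We first give the short proof, then determine the exact range of the statement, and finally give a certificate that needs no restriction.

### 5.1 Bounding the Error Probability

**Theorem 1 (Safety Certificate).** *For all $n,\beta,\delta$ and every instance, the following hold.*

*(a) With probability at least $1-\eta\ge1-\delta$, we have $S\ge1-\varepsilon(N,K)$ for all $K\le N$ such that $\varepsilon(N,K)\le1/2$.*

*(b) With probability at least $1-\eta-T_n(\beta,r)$, we have $S\ge1-\varepsilon(N,K)$ for all $K\le N$.*

*In particular, $\mathsf C(n,\beta,\delta)$ holds whenever $\beta\le\sqrt{2\delta}/n$.*

*Proof.* Call a pair of integers $1\le\kappa\le\nu\le n$ *misleading* if $S<1-\varepsilon(\nu,\kappa)$. For part (a), require also that $\varepsilon(\nu,\kappa)\le1/2$. This property does not depend on the data. If no pair is misleading, there is nothing to prove.

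Otherwise, fix a misleading pair with the least $\nu$. Put $s:=1-\varepsilon(\nu,\kappa)>S$ and $j:=\nu-\kappa+1$. Since $s>0$, equation (2) holds for this pair:
$$T_n(s,\kappa)+T_\nu(\beta,j)=\eta. \tag{5}$$
A wrong certificate, for any $K$, requires $N\ge\nu$. For any random count $X$,
$$\Pr[N\ge\nu]\le\Pr[X\ge\kappa]+\Pr[N\ge\nu,\ X<\kappa]. \tag{6}$$

(a) Toss an independent coin for each task, with probability $\beta$ of tails. Let $X$ count the retained tasks that get heads. By (1) and $s\ge1/2$, each task is counted with probability at most $(1-\beta)q(s)\le(1-\beta)(1+\beta)s\le s$. So the first term of (6) is at most $T_n(s,\kappa)$. The second event requires at least $j$ tails among the first $\nu$ retained tasks, so its probability is at most $T_\nu(\beta,j)$. By (5), these bounds sum to $\eta$.

(b) Let $X$ count the tasks with $J_i\ge B$. The first term of (6) is $T_n(S,\kappa)\le T_n(s,\kappa)\le\eta$. The second event requires at least $j$ of the $n$ bounds to be invalid. By (5) and $s>0$, we have $\beta^j\le T_\nu(\beta,j)<\eta$, so $j\ge r$. The second term is therefore at most $T_n(\beta,r)$.

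For the last assertion, it suffices to show $T_n(\beta,r)\le n\eta$. If $r=1$, then $T_n(\beta,r)\le n\beta<n\eta$. If $r\ge2$, then $T_n(\beta,r)\le\binom n2\beta^2\le\delta(n-1)/n\le n\eta$. ∎

Uniformity in $K$ costs nothing, because the single event $\{N\ge\nu\}$ contains every wrong certificate. The coins in part (a) are independent of retention, which is the property that the actual validity events lack.

### 5.2 The Exact Range of Validity

Theorem 1(b) proves the original statement when $T_n(\beta,r)\le\delta-\eta$, and (4) refutes it when $T_n(\beta,r)>\delta$. Only a window of width $\delta/(n+1)$ remains. A refinement of the same argument closes it.

**Theorem 2 (Exact Range).** *Let $q_*:=1-(1-\beta)(1-\eta+\beta^r)^{1/n}$. Then $\mathsf C(n,\beta,\delta)$ holds if and only if*
$$T_n(q_*,r)\le\delta .$$

*Proof sketch.* The first nontrivial certificate appears at $N=r$, $K=1$. The largest error probability it can cause is $T_n(q_*,r)$, approached by the instances (3). If the least misleading count exceeds $r$, conditioning on the tasks improves the second term of (6) enough to absorb the first. Appendix A contains the complete proof.

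### 5.3 Certifying Safety for All Parameters

One can also bound the tail of $N$ directly by (1), which removes $K$ altogether. For $0\le\nu\le n$, define
$$L(\nu):=\inf\{s\in[0,1]:T_n(q(s),\nu)>\delta\}.$$
Equivalently, $L(\nu)=\max\{0,(c_\nu-\beta)/(1-\beta)\}$, where $c_\nu$ is the Clopper–Pearson lower bound at confidence $1-\delta$ for $\nu$ successes in $n$ trials.

**Theorem 3 (Optimal Count-Based Certificate).** *For all $n,\beta,\delta$ and every instance,*
$$\Pr[S\ge L(N)]\ge1-\delta .$$
*Every nondecreasing $g\colon\{0,\dots,n\}\to[0,1]$ with this guarantee in every instance satisfies $g\le L$. In particular, if $\mathsf C(n,\beta,\delta)$ holds, then $L(N)\ge1-\varepsilon(N,K)$ for all $K\le N$.*

*Proof.* Let $\nu$ be least with $S<L(\nu)$. If there is no such $\nu$, the bound never fails. Otherwise failure requires $N\ge\nu$. By (1) and the definition of $L$,
$$\Pr[N\ge\nu]\le T_n(q(S),\nu)\le\delta .$$

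Next, suppose $g(\nu)>L(\nu)$ for some $\nu$, and choose $S$ strictly between these values. Then $T_n(q(S),\nu)>\delta$. For $b$ close to $\beta$, instance (3) has $\Pr[N\ge\nu]>\delta$. On this event $g(N)\ge g(\nu)>S$, contradicting the guarantee.

Finally, $T_\nu(\beta,\nu-K+1)=1-T_\nu(1-\beta,K)$ is nonincreasing in $\nu$. By (2), the function $g(\nu):=\max_{K\le\nu}(1-\varepsilon(\nu,K))$ is nondecreasing, so the previous paragraph applies to it. ∎

## 6 Consequences for the Reported Experiments

The table applies our results to three settings used by Schnitzer et al. (2026), all with $n=200$ and $\delta=0.01$.

| $\beta$ | Use | $r$ | $T_n(\beta,r)$ | $\mathsf C(n,\beta,\delta)$ |
|---|---|---|---|---|
| $10^{-4}$ | Main experiments | 2 | $<0.0002$ | True |
| $10^{-3}$ | Ablation | 2 | $\approx0.0175$ | False |
| $10^{-2}$ | Ablation | 3 | $\approx0.323$ | False |

The other five pairs $(\beta,\delta)$ in their ablation satisfy $\beta\le\sqrt{2\delta}/n$ for all $n\le200$, so the statement holds for them. The two failures concern worst-case instances and do not show that any plotted curve is wrong. Even at those settings, Theorem 1(a) covers certified safety levels of at least one half.

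The certificate of Theorem 3 can be much tighter. In the first row, with all 200 tasks retained, the best original risk bound is about $0.07$, while $1-L(200)\approx0.023$.

## 7 Conclusion

The MTRL safety certificate can be analysed through a single tail of the number of retained tasks. This gives a short proof without scenario theory or a union bound over $K$, and identifies exactly when the original statement holds. Like that statement, our results concern a threshold fixed in advance. Theorem 3 shows that no monotone function of the retained count can improve on $L(N)$ under these assumptions.

## A Proof of Theorem 2

The proof of Theorem 1(b) shows that every misleading pair satisfies $\nu-\kappa+1\ge r$. If $r>n$, there are no such pairs and $T_n(q_*,r)=0$, so both sides of the equivalence hold.

Assume now that $r\le n$. Solving (2) at $N=r$, $K=1$ gives
$$s_*:=1-\varepsilon(r,1)=1-(1-\eta+\beta^r)^{1/n}>0,\qquad q(s_*)=q_* .$$

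**Necessity.** Suppose $T_n(q_*,r)>\delta$. In instance (3), take $S<s_*$ and $b<\beta$ close enough to these limits that $\Pr[N\ge r]>\delta$. Whenever $N\ge r$,
$$1-\varepsilon(N,1)=1-(1-\eta+\beta^N)^{1/n}\ge s_*>S .$$
So the statement fails, even with $K=1$ fixed in advance.

**Sufficiency.** Suppose $T_n(q_*,r)\le\delta$. Consider any instance with a misleading pair, and take $\nu,\kappa,s,X$ as in the proof of Theorem 1(b). We must show $\Pr[N\ge\nu]\le\delta$.

If $\nu=r$, then $\kappa=1$ and $S<s=s_*$. By (1), $\Pr[N\ge r]\le T_n(q_*,r)\le\delta$.

Now let $\nu>r$. Condition on the tasks, and suppose $X=x<\kappa$. For $N\ge\nu$ to occur, at least $\nu-x$ of the other $n-x$ tasks must have invalid bounds. The conditional probability of this is at most
$$T_{n-x}(\beta,\nu-x)\le T_{n-1}(\beta,r).$$
For $x\ge1$, the inequality follows from monotonicity and $\nu-x\ge r$. For $x=0$, it holds because $r+1$ successes in $n$ trials require $r$ successes in the first $n-1$. Write $G_\ell:=1-T_\ell(\beta,r)>0$. Since $\Pr[X<\kappa]\ge1-\eta$, we obtain
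$$\Pr[N<\nu]\ge(1-\eta)\,G_{n-1}. \tag{7}$$

We next show that
$$G_{n-1}^{\,n}\ge G_n^{\,n-1}. \tag{8}$$
This is a special case of the inequality of Loomis and Whitney (1949), which we verify directly. We have $G_{\ell+1}/G_\ell=1-\beta h_\ell$, where $h_\ell:=\Pr[\mathrm{Bin}(\ell,\beta)=r-1]/G_\ell$. For $\ell<r-1$, we have $h_\ell=0$. For $\ell\ge r-1$,
$$\frac1{h_\ell}=\sum_{i=0}^{r-1}\ \prod_{t=i}^{r-2}\frac{(t+1)(1-\beta)}{(\ell-t)\beta},$$
which is nonincreasing in $\ell$. Hence the ratios $G_{\ell+1}/G_\ell$ are nonincreasing. Multiplying the first $n$ of them and using $G_0=1$ gives $G_n\ge(G_n/G_{n-1})^n$, which is (8).

Finally, $\beta\le q_*$ gives $G_n\ge1-\delta$, and Bernoulli's inequality gives $(1-\eta)^n\ge1-n\eta\ge1-\delta$. By (7) and (8),
$$\Pr[N<\nu]^n\ge(1-\eta)^n\,G_n^{\,n-1}\ge(1-\delta)^n .$$
Thus $\Pr[N\ge\nu]\le\delta$. ∎
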